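\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{The Extended Variational Principle for Optimization Problems\\
from One Comparison Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of De Sanctis's Extended Variational Principle, which
expresses the limiting free energy of random K-SAT through an infimum over
Random Multi-Overlap Structures. The two bounds in the principle are obtained
by applying one comparison lemma to the two sides of Taylor's estimate for
$x^K$. The existence of the thermodynamic limit follows as well. The proof
covers Poisson K-SAT with any $K\ge2$, at any connectivity and positive
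temperature, and $p$-XOR-SAT with even $p$ and symmetric integrable couplings.
\end{abstract}

\noindent{\em Key words and phrases:} random K-SAT, multi-overlap structures,
comparison inequality, extended variational principle.


\section{Introduction}

Aizenman, Sims and Starr (\cite{ass}) showed that the free energy of the
Sherrington-Kirkpatrick model can be found by attaching the system to an
abstract reservoir and optimizing over the reservoir. De Sanctis carried this
principle over to the Viana-Bray model (\cite{lds1}), and then to K-SAT and
$p$-XOR-SAT of even arity (\cite{lds}). The reservoir for these models is a
Random Multi-Overlap Structure (RaMOSt). His proof has three parts. One bound
comes from differentiating a Poisson interpolation. The existence of the
limit comes from superadditivity, which takes a second interpolation. The
opposite bound comes from a cavity computation, in which the clauses are
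sorted by the number of added spins they contain and two shifts of the
connectivity are shown to cancel. The recent proofs of the M\'ezard-Parisi
formula (\cite{openai,pan}) go much further, since they reduce the infimum to
hierarchical structures, but they too build on the interpolation bound and
the cavity computation.

Here all three parts are derived from a single lemma, which compares two
random formulas through the moments of one clause. The sign of a Taylor
remainder gives one bound, and the size of the same remainder gives the other.
We need no Poisson differentiation, no superadditivity and no sorting of
clauses.

The ingredients have clear precedents. Our lemma is a diluted analogue of the
Gaussian comparisons in \cite[Corollaries 3.2 and 3.3]{ass2}, the closest
model for our argument. The expansion of the logarithm in replicas and the use
of convexity come from \cite{fl,pt}, and Talagrand observed that they apply to
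odd $K$ (\cite[Theorem 6.5.1]{tal}). Exchanging terms one at a time is
Lindeberg's device, used for clauses in \cite{flt,bgt}. The thinned reservoir
of Section \ref{main} imitates \cite{ass}, the telescoping sum appears in
\cite{lds1}, and matching bounds also yield the limit in \cite{pan}. What we
contribute is the reduction of the whole proof to the lemma. No result from
these works is assumed.


\section{Model and Definitions}

Fix $K\ge2$, a connectivity $\alpha\ge0$ and $0<\beta<\infty$. Put
$b=1-e^{-\beta}$, and let $P_\lambda$ denote a Poisson variable of mean
$\lambda$. Random objects are independent unless we say otherwise.

A \emph{literal} of $\sigma\in\{-1,1\}^N$ is the random function
$u(\sigma)=\frac12(1+J\sigma_i)$, where the site $i$ and the sign $J=\pm1$
are uniform. The K-SAT Hamiltonian counts violated clauses:
\[
H_N(\sigma)=\sum_{\nu=1}^{P_{\alpha N}}u^1_\nu(\sigma)\cdots u^K_\nu(\sigma)\ ,
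\qquad
e^{-\beta H_N}=\prod_{\nu=1}^{P_{\alpha N}}(1-b\,u^1_\nu\cdots u^K_\nu)\ .
\]
We allow an external field through the weight
$\rho(\sigma)=\exp\sum_ih_i(\sigma_i)$, where the $h_i$ are i.i.d.\ integrable
random functions on $\{-1,1\}$, possibly zero. The free energy per site $f_N$
is given by
\[
-\beta Nf_N=A_N=\E\ln\sum_\sigma\rho(\sigma)e^{-\beta H_N(\sigma)}\ .
\]

For replicas $\sigma^1,\ldots,\sigma^n$, let $Q_n(q)$ be the sum of the
multi-overlaps $q_I=N^{-1}\sum_i\prod_{r\in I}\sigma^r_i$ over the nonempty
sets $I\subseteq\{1,\ldots,n\}$ of even size. The multi-overlaps will enter
only through
\begin{equation}\label{x}
x=x(\sigma^1,\ldots,\sigma^n)=\E\prod_{r=1}^nu(\sigma^r)=2^{-n}(1+Q_n(q))\ .
\end{equation}

\begin{definition}\label{def}
A \emph{RaMOSt} $\R$ consists of a countable set $\Sigma$, random weights
$\xi_\gamma\ge0$ on $\Sigma$ with finite positive sum, and kernels
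$\tilde q:\Sigma^{2l}\to[-1,1]$, $l\ge1$. It is equipped with random functions
$\tilde\theta,\hat\theta:\Sigma\to[0,1]$ such that, for all $n\ge1$ and
$\gamma^1,\ldots,\gamma^n\in\Sigma$,
\begin{equation}\label{y}
\E\prod_{r=1}^n\tilde\theta(\gamma^r)=y^{K-1}\ ,\quad
\E\prod_{r=1}^n\hat\theta(\gamma^r)=y^{K}\ ,\quad
\text{where } y=2^{-n}(1+Q_n(\tilde q))\ .
\end{equation}
\end{definition}

One of $K-1$ and $K$ is odd, so $y$ lies in $[0,1]$, as does $x$. The kernels
may also be random, in which case one argues conditionally on
$(\xi,\tilde q)$. The cavity fields $\tilde H,\hat H$ and the trial function
are defined by
\[
e^{-\beta\tilde H(\gamma,\sigma)}=\prod_{\nu=1}^{P_{K\alpha N}}
\bigl(1-b\,\tilde\theta_\nu(\gamma)u_\nu(\sigma)\bigr)\ ,\qquad
e^{-\beta\hat H(\gamma)}=\prod_{\nu=1}^{P_{(K-1)\alpha N}}
\bigl(1-b\,\hat\theta_\nu(\gamma)\bigr)\ ,
\]
\[
G_N(\R)=\frac1N\,\E\ln
\frac{\sum_{\gamma,\sigma}\xi_\gamma\rho(\sigma)e^{-\beta\tilde H(\gamma,\sigma)}}
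{\sum_\gamma\xi_\gamma e^{-\beta\hat H(\gamma)}}\ .
\]

In \cite{lds} the cavity fields are specified by derivatives in $\alpha$,
which for Poisson fields follow from (\ref{y}). Appendix \ref{abstract} checks
that the theorems remain true if one admits arbitrary fields with those
derivatives. We have also settled three inconsistencies of notation in
\cite{lds}. The sign of $H_N$ is the usual one, which produces the factor
$e^{-\beta}-1$ used throughout that paper. Each clause of $\tilde H$ has its
own sign $J$, as in both examples given there. Finally, $Q_n$ is not set to
zero for odd $n$, since (\ref{x}) requires $Q_3=q_{12}+q_{13}+q_{23}$.


\section{Comparison of Random Formulas}

Let $S$ be a countable set. A \emph{clause} is a random function
$\theta:S\to[0,1]$. The \emph{formula} with clause $\theta$ and mean size
$\lambda$ is the random Hamiltonian $X$ given by
$e^{-\beta X}=\prod_{\nu\le P_\lambda}(1-b\theta_\nu)$, where the $\theta_\nu$
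are copies of $\theta$. Its \emph{moment kernel} is
\[
\Gamma_X(s^1,\ldots,s^n)=\lambda\,\E\prod_{r=1}^n\theta(s^r)\ ,\qquad n\ge1\ .
\]
For K-SAT this is the mean number of clauses violated by all of
$s^1,\ldots,s^n$.

By superposition of Poisson processes, the sum of two independent formulas
has the law of a formula: the mean sizes add, and the clause is the mixture of
the two clauses in proportion to the mean sizes. Hence
$\Gamma_{X+Y}=\Gamma_X+\Gamma_Y$. From (\ref{x}) and (\ref{y}) we read off
\begin{equation}\label{kernels}
\Gamma_{H_N}=\alpha Nx^K\ ,\qquad
\Gamma_{\tilde H}=K\alpha Nxy^{K-1}\ ,\qquad
\Gamma_{\hat H}=(K-1)\alpha Ny^K\ .
\end{equation}

Let $w\ge0$ be weights on $S$, independent of the formulas, such that
$\ln\sum_sw(s)$ is integrable. Put
\[
F_w(X)=\E\ln\sum_sw(s)e^{-\beta X(s)}\ ,
\]
which is finite because $0\le X\le P_\lambda$.

\begin{lemma}[Comparison]\label{comp}
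Let $X,Y$ be formulas on $S$ and let $\delta\ge0$. If
$\Gamma_X\ge\Gamma_Y-\delta$ on $S^n$ for every $n\ge1$, then
$F_w(X)\le F_w(Y)+\beta\delta$.
\end{lemma}

\begin{proof}
Adding a formula whose clause is identically zero changes neither a
Hamiltonian nor its moment kernel. So we may suppose that $X$ and $Y$ have the
same mean size $\lambda>0$. Call their clauses $\theta$ and $\theta'$. For any
probability measure $\omega$ on $S$,
\begin{equation}\label{series}
\E\ln\omega(1-b\theta)=-\sum_{n\ge1}\frac{b^n}n\,\E\,\omega(\theta)^n
=-\frac1\lambda\sum_{n\ge1}\frac{b^n}n\,\omega^{\otimes n}(\Gamma_X)\ .
\end{equation}
The coefficients $b^n/n$ are positive and add up to $\beta$, so
\begin{equation}\label{one}
\E\ln\omega(1-b\theta)-\E\ln\omega(1-b\theta')\le\beta\delta/\lambda\ .
\end{equation}
Now take $m$ copies of $\theta'$ and replace them, one at a time, by copies of
$\theta$. At each step let $\omega$ be the Gibbs measure formed from $w$ and
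the other $m-1$ clauses. It is independent of the two clauses being exchanged,
and the step multiplies the partition function by
$\omega(1-b\theta)/\omega(1-b\theta')$. By (\ref{one}), the $m$ steps raise
its expected logarithm by at most $m\beta\delta/\lambda$. Average over
$m=P_\lambda$.
\end{proof}

We shall apply the lemma to the difference between $x^K$ and its tangent at
$y$,
\[
D(x,y)=x^K-Kxy^{K-1}+(K-1)y^K\ .
\]
By Taylor's formula $D(x,y)=\binom K2\zeta^{K-2}(x-y)^2$ for some $\zeta$
between $x$ and $y$. Therefore
\begin{equation}\label{taylor}
0\le D(x,y)\le\binom K2(x-y)^2\qquad\text{for }x,y\in[0,1]\ .
\end{equation}


\section{The Two Bounds and the Variational Principle}\label{main}

The left half of (\ref{taylor}) gives the following

\begin{theorem}[Generalized Bound]\label{bound}
For every $N\ge1$ and every RaMOSt $\R$,
\[
-\beta f_N\le G_N(\R)\ .
\]
\end{theorem}

\begin{proof}
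Normalize $\xi$ to have sum one, which does not affect $G_N$, and put
$w(\gamma,\sigma)=\xi_\gamma\rho(\sigma)$. By (\ref{kernels}),
\[
\Gamma_{H_N+\hat H}-\Gamma_{\tilde H}=\alpha N\,D(x,y)\ge0\ ,
\]
so $F_w(H_N+\hat H)\le F_w(\tilde H)$. The partition function on the left
factorizes, and the left side equals
$A_N+\E\ln\sum_\gamma\xi_\gamma e^{-\beta\hat H(\gamma)}$.
\end{proof}

The right half of (\ref{taylor}) gives the opposite bound. For $M\ge(K-1)N$,
define the Boltzmann RaMOSt $\R_M$ as follows. Its states are the
configurations $\tau\in\{-1,1\}^M$, and $\tilde q$ are their multi-overlaps.
The functions $\tilde\theta$ and $\hat\theta$ are products of $K-1$ and $K$
literals of $\tau$, so (\ref{y}) holds by (\ref{x}). The weights are
$\xi_\tau=\rho(\tau)e^{-\beta H'(\tau)}$, where $H'$ is a K-SAT formula in
$\tau$ of mean size $\alpha(M-(K-1)N)$. Then $H'+\hat H$ has the law of $H_M$,
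and so
\[
NG_N(\R_M)=F_\rho(H'+\tilde H)-A_M\ ,
\]
where $F_\rho$ is taken on the $M+N$ spins $(\tau,\sigma)$, with weights
$\rho(\tau)\rho(\sigma)$.

We compare $H'+\tilde H$ directly with $H_{M+N}$. For the $M+N$ spins
together, the quantity (\ref{x}) equals $z=(Nx+My)/(M+N)$. Substituting
$Nx=(M+N)z-My$, we find
\begin{align*}
\Gamma_{H_{M+N}}-\Gamma_{H'+\tilde H}
&=\alpha\bigl[(M+N)z^K-(M-(K-1)N)y^K-KNxy^{K-1}\bigr]\\
&=\alpha(M+N)\,D(z,y)\ .
\end{align*}
Since $|z-y|\le N/(M+N)$, this lies between $0$ and
$\alpha\binom K2N^2/(M+N)$. Lemma \ref{comp}, used in both directions, gives
the Reversed Bound in the form
\begin{equation}\label{reversed}
0\le NG_N(\R_M)-(A_{M+N}-A_M)\le\alpha\beta\binom K2\frac{N^2}{M+N}\ .
\end{equation}
Summing these increments yields the main result.

\begin{theorem}[Extended Variational Principle]\label{evp}
For $K\ge2$, $\alpha\ge0$ and $0<\beta<\infty$, the limit $f=\lim_Nf_N$
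exists, and
\[
-\beta f=\lim_{N\to\infty}\inf_\R G_N(\R)=\sup_N\inf_\R G_N(\R)\ .
\]
\end{theorem}

\begin{proof}
Fix $N$ and put $g_N=\inf_\R G_N(\R)$. By (\ref{reversed}),
$A_{M+N}-A_M\ge Ng_N-O(1/M)$ as $M\to\infty$. Summing along each residue class
modulo $N$ gives $A_M\ge Mg_N-O(\ln M)$. Together with Theorem \ref{bound},
this shows that
\[
\frac{A_N}N\le g_N\le\liminf_{M\to\infty}\frac{A_M}M\qquad\text{for every }N\ .
\]
The sequence $A_N/N$ is bounded, and we have just seen that its upper limit
does not exceed its lower limit. So it converges, and $g_N$ tends to the same
limit from below.
\end{proof}

\begin{remark}
The Boltzmann RaMOSt of \cite{lds} has $H_M$ in place of $H'$. It too is
asymptotically optimal. Let $B_M$ be defined like $A_M$, but with mean size
$\alpha(M+(K-1)N)$, so that $B_M=A_M+O(1)$ for fixed $N$ by Lemma \ref{comp}.
Now $NG_N=F_\rho(H_M+\tilde H)-B_M$. The moment kernel of the formula defining
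$B_{M+N}$ differs from $\Gamma_{H_M+\tilde H}$ by
\[
\alpha(M+N)D(z,y)+\alpha(K-1)N(z^K-y^K)=O(1/M)\ ,
\]
uniformly in the replicas. Thus $NG_N=B_{M+N}-B_M+O(1/M)$, and summation gives
$\liminf_MG_N\le-\beta f$. By Theorem \ref{bound},
$\lim_N\liminf_MG_N=-\beta f$.
\end{remark}


\section{Conclusions}

The expected logarithm of the partition function is a decreasing and
$\beta$-Lipschitz function of the moment kernel. On kernels, the cavity
construction replaces the $K$-th power by a tangent line. Every tangent lies
below the curve, and this is the Generalized Bound. Adding $N$ spins to $M$
moves the argument by at most $N/M$, so the tangent is accurate to second
order, and this is the Reversed Bound. The argument does not identify the
optimal structures as ultrametric; for that we refer to \cite{openai,pan}.


\appendix

\section{The Case of $p$-XOR-SAT}\label{xor}

Let $p\ge2$ be even, let $J$ be symmetric with $\E|J|<\infty$, and let
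\[
H_N(\sigma)=-\sum_{\nu=1}^{P_{\alpha N}}J_\nu\,
\sigma_{i^1_\nu}\cdots\sigma_{i^p_\nu}
\]
with uniform indices. Take $K=p$. A literal is now $u(\sigma)=\sigma_i$, and
clauses take values in $[-1,1]$. A clause $\theta$ has the Boltzmann factor
\[
\cosh(\beta J)\,\bigl(1+\tanh(\beta J)\,\theta\bigr)
\]
in place of $1-b\theta$, with its own independent copy of $J$. This factor is
$e^{\beta J\theta}$ when $\theta=\pm1$. Only even $n$ are considered, with
$x=q_{1\cdots n}$ in (\ref{x}) and $y=\tilde q_{1\cdots n}$ in (\ref{y}).
These rules define $\tilde H$, $\hat H$ and $G_N$.

\begin{theorem}
Theorems \ref{bound} and \ref{evp} hold for $p$-XOR-SAT with even $p\ge2$ and
symmetric integrable $J$.
\end{theorem}

\begin{proof}
Put $\kappa=\E\ln\cosh(\beta J)$. The factors $\cosh(\beta J)$ contribute
$\alpha\kappa$ to $-\beta f_N$ and $p\alpha\kappa-(p-1)\alpha\kappa$ to $G_N$.
These amounts are equal, so we delete those factors, after which a zero clause
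again has no effect. The bound $-\ln(1-|\tanh(\beta J)|)\le2\beta|J|$ ensures
integrability and justifies expanding the logarithm. By the symmetry of $J$,
(\ref{series}) becomes
\[
\E\ln\omega\bigl(1+\tanh(\beta J)\theta\bigr)
=-\frac1\lambda\sum_{n=2,4,\ldots}\frac{\E\tanh^n(\beta J)}n\,
\omega^{\otimes n}(\Gamma_X)\ .
\]
The coefficients are nonnegative and add up to $\kappa$. Hence Lemma
\ref{comp} holds with $\kappa\delta$ in place of $\beta\delta$, and its
hypothesis is needed only for even $n$. The kernels (\ref{kernels}) are
unchanged, and (\ref{taylor}) holds on $[-1,1]^2$ because $p$ is even. Section
\ref{main} now applies with one change: $|z-y|\le2N/(M+N)$, so the factor
$\beta$ in (\ref{reversed}) becomes $4\kappa$.
\end{proof}


\section{Cavity Fields Specified by Their Derivatives}\label{abstract}

For a formula $X$, let $X(t)$ be the formula with the same clause and $t$
times the mean size. From (\ref{series}) and
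$\frac d{d\lambda}\E g(P_\lambda)=\E[g(P_\lambda+1)-g(P_\lambda)]$ we get
\begin{equation}\label{derivative}
X(0)=0\ ,\qquad
\frac d{dt}F_w(X(t))=-\sum_{n\ge1}\frac{b^n}n\,
\E\,\omega_t^{\otimes n}(\Gamma_X)\quad\text{for all weights }w\ ,
\end{equation}
where $\omega_t$ is the Gibbs measure proportional to $we^{-\beta X(t)}$.

Let $K$ be even. In the manner of \cite{lds}, one may drop (\ref{y}) and take
(\ref{derivative}) as a definition. The cavity fields are then any independent
families $\tilde H(t),\hat H(t)$, $0\le t\le1$, that satisfy
(\ref{derivative}) on $\Sigma\times\{-1,1\}^N$ with the kernels
(\ref{kernels}), and $G_N$ is evaluated at $t=1$. This class contains $\R_M$,
so (\ref{reversed}) is unaffected and only Theorem \ref{bound} needs checking.

Since nothing but derivatives is given, we integrate them, as in \cite{lds}.
With $w$ as in Theorem \ref{bound}, put
\[
\varphi(r,s,t)=F_w\bigl(H_N(r)+\hat H(s)+\tilde H(t)\bigr)\ .
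\]
Absorbing two of the three terms into $w$, we obtain each partial derivative
from (\ref{derivative}), with the same Gibbs measure $\omega$ in all three.
These derivatives are bounded, so $\varphi$ is Lipschitz, and
\[
(\partial_r+\partial_s-\partial_t)\varphi
=-\alpha N\sum_{n\ge1}\frac{b^n}n\,\E\,\omega^{\otimes n}\bigl(D(x,y)\bigr)\le0\ ,
\]
because $D\ge0$ on $\mathbb{R}^2$ for even $K$. Thus $\varphi$ is
nonincreasing along almost every line of direction $(1,1,-1)$, and by
continuity along every such line. In particular
$\varphi(1,1,0)\le\varphi(0,0,1)$, which is the inequality used in Theorem
\ref{bound}. The same argument applies to $p$-XOR-SAT, with the series of
Appendix \ref{xor}.


\end{document}
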